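\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bG}{\mathbf G}
\newcommand{\ee}{\mathcal E}
\newcommand{\mm}{\mathcal M}
\newcommand{\uu}{\mathcal U}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Eigenvalue distribution of the random Green matrix\\ at fixed optical thickness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-Hermitian $N\times N$ matrix with zero diagonal and off-diagonal entries
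$e^{ic|X_i-X_j|}/(c|X_i-X_j|)$. The $X_i$ are i.i.d.\ points of $\R^3$ whose density is bounded,
compactly supported and of bounded variation. This matrix describes the multiple scattering of a
scalar wave by a random cloud. When $N/c^2$ has a finite positive limit, we prove that its
eigenvalue distribution converges in probability to a deterministic law. The law is determined by
an explicit nonlinear transport equation, and its support is bounded by the criticality condition
of radiative transfer. No noise is added to the matrix. The main step is a deterministic estimate
showing that very small displacements of the points are enough to regularize the determinant.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be i.i.d.\ points of $\R^3$ with density $\rho$, and let $c>0$ be a wave
number. The subject of this paper is the \emph{Green matrix}
\begin{equation}\label{eq:A}
A_N(i,j)=g(X_i-X_j)\quad(i\ne j),\qquad A_N(i,i)=0,\qquad g(x)=\frac{e^{ic|x|}}{c|x|}.
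\end{equation}
Up to a constant, $g$ is the outgoing fundamental solution of the Helmholtz equation. The matrix
$A_N$ is complex symmetric, and the imaginary part of $A_N+iI$ is the three dimensional sinc kernel
matrix.

In optics, an eigenvalue $\lambda$ of $A_N$ corresponds to a collective mode of $N$ point
scatterers. The decay rate of the mode is $1+\Im\lambda$, and its frequency shift is proportional
to $\Re\lambda$. The spectrum is therefore used in the study of cooperative emission, of
localization of light and of random lasers \cite{RMO,SG,GS,GS2}. The relevant parameter is
$N/c^2$, which is proportional to the optical thickness of the cloud.

Three approaches to the spectra of such Euclidean random matrices are available.

The first compares the matrix with the integral operator having the same kernel
\cite{KG,BK,ACFV}. It applies when $N$ is much larger than the number of significant modes of the
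operator. For \eqref{eq:A} this number is of order $c^2$, so that a fixed optical thickness is out
of its range.

The second computes the limit of the spectral measure through its moments or its Stieltjes
transform, see \cite{Bor,EK}. These results concern Hermitian matrices. They do not extend directly
to \eqref{eq:A}, since the spectra of the real and imaginary parts of a non-normal matrix do not
determine its eigenvalues.

The third is due to Skipetrov and Goetschy \cite{SG}. One writes the matrix as $HTH^*$, with $T$
deterministic, and treats the entries of $H$ as if they were independent. In \cite{GS} this gave a
prediction for the complex eigenvalues of \eqref{eq:A}. Jebalia and Souabni \cite{JS} take
\eqref{eq:A} as a motivation, and study the factorization for real symmetric band-limited kernels
in dimension one. To our knowledge, even the existence of a limiting eigenvalue distribution for
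\eqref{eq:A} at fixed optical thickness has remained unproved. The obstacle is the instability of
non-normal spectra. It is usually overcome by using the independence of the entries \cite{TV,BC},
or by adding a small independent random matrix \cite{Sn}. Here $N^2$ entries are generated by only
$3N$ real parameters.

In this work, we find the limit under the following assumptions, which are in force throughout.
\begin{itemize}
\item[(H1)] $\rho$ is a bounded Borel density with compact support, and
$\|\rho(\cdot+h)-\rho\|_{L^1}\le C|h|$.
\item[(H2)] $c=c_N$ and $N/c^2\to\gamma\in(0,\infty)$.
\end{itemize}
Assumption (H1) covers the uniform laws on a ball and on a cube. Our main result,
Theorem~\ref{th:main}, states that $\frac1N\sum_j\delta_{\lambda_j(A_N)}$ converges in probability
to a compactly supported law without atoms. This law is given by the transport system
\eqref{eq:ric}--\eqref{eq:PQ}. In contrast with \cite{GS}, the self-energy in this system depends
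on the position inside the cloud.

Section~2 treats the singular values of $A_N-z$ down to a polynomially small scale
(Theorem~\ref{th:sv}). Section~3 treats the remaining ones. We remove a few points so that the
determinant becomes large, and then put them back at slightly displaced positions. The points that
were kept act on the removed ones through a kernel of rank at most $N$. We show that such a kernel
cannot cancel $g$ near $d$ points to an order much larger than $\sqrt{N/d}$
(Proposition~\ref{prop:rank}). The total cost of putting back $o(N/\log^CN)$ points is then
$e^{-o(N)}$. Rebuilding a determinant by adding rows and columns is an idea used in \cite{SSS} for
sparse matrices with independent entries, where the gain at each step comes from independence.

\section{General approach}

We use Girko's Hermitization, see \cite{BC}. Fix $z\in\C$ and $\eta>0$, and put
\[
\bg=\begin{pmatrix}0&g\\ \bar g&0\end{pmatrix},\qquad
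\zeta=\begin{pmatrix}i\eta&z\\ \bar z&i\eta\end{pmatrix},\qquad
\bG=(\mathbf H-I_N\otimes\zeta)^{-1}.
\]
Here $\mathbf H$ is the Hermitian matrix with $2\times2$ blocks $\bg(X_i-X_j)$ off the diagonal and
zero blocks on it. We write $s_1\ge\dots\ge s_N$ for the singular values of $A_N-z$. Both diagonal
entries of the $2\times2$ matrix $\sum_j\bG_{jj}$ equal $i\sum_j\eta/(s_j^2+\eta^2)$.

We fix a closed ball $B$ whose interior contains the support of $\rho$. The uniform probability on
the unit sphere is denoted by $d\omega$, and $b=2\pi\gamma$. For a matrix, $\Im n=(n-n^*)/2i$.
Unless stated otherwise, constants may depend on $\rho$, $\gamma$, $z$ and on an upper bound for
$\eta$.

\subsection{The limiting transport model}

\begin{definition}\label{def:sys}
The transport system asks for bounded Borel functions $P,Q\ge0$ on $B$ with the following
property. Put $W=(\eta+P)^2+|z+iQ|^2$. Along each chord of $B$ with direction $\omega$, solve
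\begin{equation}\label{eq:ric}
\omega\cdot\nabla_x\alpha=\frac{b\rho}{W}\Big[(\eta+P)(1-\alpha^2)+2(\Im z+Q)\,\alpha\Big],
\end{equation}
with $\alpha=0$ at the entrance point, and set $\beta(x,\omega)=\alpha(x,-\omega)$. Then
\begin{equation}\label{eq:PQ}
P=\int\frac{\alpha+\beta}{1+\alpha\beta}\,d\omega,\qquad
Q=\int\frac{2\alpha\beta}{1+\alpha\beta}\,d\omega .
\end{equation}
\end{definition}

It is convenient to rewrite this as a fixed point problem. Let $n:B\to\C^{2\times2}$ be bounded and
Borel, with $\Im n\ge\eta/2$. Given $y\in B$ and $\omega$, we regard $\rho$ and $n$ as functions of
$s$ on the chord $y+s\omega$. Define
\[
\theta(s)=\begin{pmatrix}0&\mathbf 1_{s>0}\\-\mathbf 1_{s<0}&0\end{pmatrix},\qquad
Vp(s)=ib\int\theta(s-t)p(t)\rho(t)\,dt .
\]
Since $\theta(s)^*=-\theta(-s)$, the operator $V$ is self-adjoint on $L^2(\rho\,ds)$. Hence
$(V-n)^{-1}$ has norm at most $2/\eta$ on this space. Writing $(V-n)p=f$ as $p=n^{-1}(Vp-f)$
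defines $p$ on the whole chord and gives
\begin{equation}\label{eq:sup}
\|(V-n)^{-1}f\|_\infty\le C\eta^{-2}\|f\|_\infty .
\end{equation}
We set
\begin{equation}\label{eq:Phi}
\Phi(n)(y)=\zeta+2b\iint\theta(s)^*p_\omega(s)\rho(s)\,ds\,d\omega,\qquad
p_\omega=(V-n)^{-1}\theta .
\end{equation}
Let $\mathcal S$ be the class of bounded Borel functions of the following form, with $a\ge\eta$:
\begin{equation}\label{eq:S}
n=\begin{pmatrix}ia&w\\ \bar w&ia\end{pmatrix},\qquad\text{so that}\qquad
m:=-n^{-1}=\begin{pmatrix}iv&u\\ \bar u&iv\end{pmatrix},\quad (v,u)=\frac{(a,-w)}{a^2+|w|^2}.
\end{equation}

\begin{proposition}\label{prop:lim}
\begin{enumerate}
\item Let $n\in\mathcal S$. Let $\alpha\ge0$ solve
$\omega\cdot\nabla\alpha=b\rho\,[v(1-\alpha^2)-2\alpha\Im u]$ with zero entrance value, and define
$P,Q$ by \eqref{eq:PQ}. Then
\[
\Phi(n)=\zeta+\begin{pmatrix}iP&iQ\\-iQ&iP\end{pmatrix}.
\]
\item The map $\Phi$ has a unique fixed point $n_*$ in $\mathcal S$, and the transport system has a
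unique solution. If $n_k\in\mathcal S$ and $\|\Phi(n_k)-n_k\|_\infty\to0$, then
$\|n_k-n_*\|_\infty\to0$.
\item If $n\in\mathcal S$ and $\|\Phi(n)-n\|_\infty\le\eta$, then
$\int v\rho\,dx\le4+\pi R_B^2/(2b)$, where $R_B$ is the radius of $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. As $v>0$, the solution $\alpha$ stays nonnegative and does not blow up. Put
$F=\theta-Vp_\omega$, so that $p_\omega=mF$. For $s\neq0$, the rows $F_1,F_2$ of $F$ satisfy
\[
F_1'=b\rho(-i\bar uF_1+vF_2),\qquad F_2'=b\rho(vF_1-iuF_2).
\]
Moreover $F_1$ vanishes at the entrance of the chord and $F_2$ at its exit. It follows that
$F_1=\alpha F_2$ for $s<0$ and $F_2=-\beta F_1$ for $s>0$. The jumps of $F_1$ and $F_2$ at $0$ are
$(0,1)$ and $(1,0)$. Therefore
\[
F_2(0^-)=-\frac{(1,\beta)}{1+\alpha\beta},\qquad F_1(0^+)=\frac{(-\alpha,1)}{1+\alpha\beta}.
\]
The rows of $-Vp_\omega(0)$ are $F_1(0^-)$ and $F_2(0^+)$. Thus
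\[
2b\int\theta^*p_\omega\rho\,ds=2i\,Vp_\omega(0)
=\frac{2i}{1+\alpha\beta}\begin{pmatrix}\alpha&\alpha\beta\\-\alpha\beta&\beta\end{pmatrix}.
\]
It remains to average over $\omega$, noting that $\omega\mapsto-\omega$ exchanges $\alpha$ and
$\beta$.

2. We argue as in \cite{HRS}. Consider the bounded convex open set
$\{\inf\Im n>\eta/2,\ \|n\|_\infty<L\}$. On this set $\Phi$ is holomorphic and Lipschitz, with
$\Im\Phi\ge\eta$ and $\|\Phi\|_\infty\le\|\zeta\|+C/\eta$. For large $L$, its range is thus at
positive distance from the boundary. By the Earle--Hamilton theorem \cite{EH}, such a map has a
unique fixed point, to which its iterates converge uniformly. This fixed point lies in
$\mathcal S$, which is closed and invariant. By the first point, fixed points in $\mathcal S$
correspond to solutions of the transport system, through $a=\eta+P$ and $w=z+iQ$. Finally,
$\Phi^l(n_k)-n_k\to0$ for each fixed $l$, which gives the last assertion.

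3. Let $f=2\alpha/(1+\alpha^2)\in[0,1]$. Along a chord,
\[
f'=2b\rho\Big[v(1-f^2)-f\,\frac{1-\alpha^2}{1+\alpha^2}\Im u\Big]\ge2b\rho\,(v-2\|m\|f).
\]
Hence $\int v\rho\,ds\le1/(2b)+2\int\|m\|f\rho\,ds$. We also have
$f\le2\min(\alpha,1/\alpha)\le2(\alpha+\beta)/(1+\alpha\beta)$. Integrating over parallel chords
and then over $\omega$, we get
\[
\int v\rho\,dx\le\frac{\pi R_B^2}{2b}+4\int\|m\|P\rho\,dx .
\]
The hypothesis gives $P\le a$, and $\|m\|\le1/a$.
\end{proof}

\subsection{Approximation of the resolvent and convergence of the singular values}

The chords appear through the following stationary phase formulas.

\begin{lemma}\label{lem:phase}
Let $f\in C^4(\R^3)$ be supported in $B$. Let $y$ and $x=y+r\omega$ be in $B$, with $r>0$. Write
$r_1=|w-y|$, $r_2=|w-x|$ and $f(s)=f(y+s\omega)$. Up to errors $O(\|f\|_{C^4}(cr)^{-5/4})$,
\begin{align*}
\int\frac{e^{ic(r_1+r_2)}}{r_1r_2}f(w)\,dw&=\frac{2\pi i}{cr}\,e^{icr}\int_0^rf\,ds,\\
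\int\frac{e^{ic(r_1-r_2)}}{r_1r_2}f(w)\,dw&=\frac{2\pi}{icr}
\Big[e^{icr}\int_r^\infty f\,ds-e^{-icr}\int_{-\infty}^0f\,ds\Big].
\end{align*}
Both integrals on the left are $O(\|f\|_{C^4}/(1+cr))$.
\end{lemma}

\begin{proof}
Use the coordinates $\xi=r_1+r_2\ge r$, $\tau=(r_1-r_2)/r\in[-1,1]$, and the angle $\varphi$ around
the axis through $x$ and $y$. Then $dw/(r_1r_2)=\frac12d\xi\,d\tau\,d\varphi$. The axial coordinate
of $w$ is $s=(r+\xi\tau)/2$, and its squared distance to the axis is $(\xi^2-r^2)(1-\tau^2)/4$.
The average of $f$ over $\varphi$ is an even $C^4$ function of the distance to the axis. It is
therefore a $C^2$ function of $(\xi,\tau)$, with norm $O(\|f\|_{C^4})$.

Integrate by parts twice, in $\xi$ for the first integral and in $\tau$ for the second. The first
boundary terms are those displayed, and the rest is $O(\|f\|_{C^4}(cr)^{-2})$. When $cr\le1$, we
use instead that the left sides are $O(\|f\|_\infty)$ and the right sides are
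$O(\|f\|_\infty/cr)$.
\end{proof}

We recall three identities for a Poisson process $\Xi$ with finite intensity $\sigma$, see
\cite[Chapters 4, 18, 19]{LP}. Write $D_wF=F(\Xi\cup\{w\})-F(\Xi)$. The Mecke formula and the
Poincar\'e inequality read
\[
\E\sum_{w\in\Xi}F(w,\Xi\setminus\{w\})=\int\E F(w,\Xi)\,d\sigma(w),\qquad
\operatorname{Var}F\le\int\E|D_wF|^2d\sigma(w).
\]
The derivative of $\E F$ under a variation $\dot\sigma$ of the intensity is
$\int\E D_wF\,d\dot\sigma(w)$. We only use functionals bounded by a polynomial in $\#\Xi$.

\begin{theorem}\label{th:sv}
There is $\kappa>0$ such that the following holds for every $z\in\C$.
\begin{enumerate}
\item For fixed $\eta>0$, we have $\frac1N\E\sum_j\bG_{jj}\to-\int n_*^{-1}\rho\,dx$.
\item For large $N$ and $N^{-\kappa}\le\eta\le1$, we have $\E\,\#\{j:s_j\le\eta\}\le CN\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon=N^{-\kappa_1}$ and $\eta\ge N^{-\kappa}$. The constant $\kappa_1$ is small, and
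$\kappa$ is much smaller. We write $O_*(t)$ for a quantity bounded by $C\varepsilon^{-C_0}t$, with
$C_0$ an absolute constant. This notation absorbs powers of $\eta^{-1}$ and of $\log N$.

\emph{Step 1: smoothing.} We make three changes.
\begin{itemize}
\item The density $\rho$ is replaced by $\tilde\rho=\rho*\varphi_\varepsilon$, where $\varphi$ is
the mollifier proportional to $\exp(-1/(1-|x|^2))$. As
$|\nabla\varphi|\le C\log^2N\,(\varphi+N^{-1})$, we have
$|\nabla\tilde\rho|=O_*(\tilde\rho+N^{-1})$.
\item The sample is replaced by a Poisson process $\Xi$ of intensity $N\tilde\rho$.
\item The kernel $g(x)$ is multiplied by $\chi(|x|/\varepsilon)$, where $\chi$ is a smooth cutoff
equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.
\end{itemize}
The two point sets can be coupled so that they differ by $O(\varepsilon N)$ points on average. The
cutoff changes the matrix by a term whose mean squared Hilbert--Schmidt norm is
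$O(\varepsilon N)$. By the resolvent identity, $\frac1N\E\sum_j\bG_{jj}$ changes by
$O(\varepsilon^{1/2}\eta^{-2})$. In Steps 2 and 3, the symbols $g,\bg,\bG$ refer to the modified
model. The operator $V$ and the map $\tilde\Phi$ are built from $\tilde\rho$ and $b_N=2\pi N/c^2$.
Note that now $|g|=O_*(N^{-1/2})$.

\emph{Step 2: a closed equation.} Let $\bh_x=(\bg(w-x))_{w\in\Xi}$, and put
\[
\Gamma(x,y)=\bg(x-y)-\bh_x^*\bG\bh_y,\qquad M(x)=(\Gamma(x,x)-\zeta)^{-1}.
\]
By the Schur complement formula, adding a point $w$ to $\Xi$ gives
\begin{equation}\label{eq:add}
D_w\Gamma(x,y)=-\Gamma(x,w)M(w)\Gamma(w,y),\qquad
(\bG\bh_y)_w^{\rm new}=M(w)\Gamma(w,y).
\end{equation}
The variable $\ell=1+\#\Xi/N$ has bounded moments. We have $\|\bh_x\|^2=O_*(\ell)$,
$\|M\|\le1/\eta$ and $\|M^{-1}\|=O_*(\ell)$. The second identity in \eqref{eq:add} and the Mecke
formula yield
\begin{equation}\label{eq:2}
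N\int\E\|\Gamma(w,y)\|^2\tilde\rho(w)\,dw=O_*\big(\E\,\ell^2\|\bG\bh_y\|_{HS}^2\big)=O_*(1).
\end{equation}

We also need a sixth moment. Let $h_x=(g(w-x))_{w\in\Xi}$. For any vector $e$,
\[
\int_B|\langle h_x,e\rangle|^6dx=\int_B|\langle h_x^{\otimes3},e^{\otimes3}\rangle|^2dx
\le\|e\|^6\|\mathcal T\|,
\]
where $\mathcal T$ is the operator on $L^2(B)$ with kernel $\langle h_x,h_{x'}\rangle^3$. By
Lemma~\ref{lem:phase}, the mean of $\langle h_x,h_{x'}\rangle$ is $O_*(1/(1+c|x-x'|))$. Its
centred sixth moment is $O_*(N^{-3})$, since it is a Poisson sum of terms $O_*(N^{-1})$. We apply
the Schur test to the contribution of the mean, and the Hilbert--Schmidt bound to that of the
fluctuation. This gives $\E\|\mathcal T\|^2=O_*(N^{-3})$, and therefore
$\int_B\E\|\Gamma(w,y)\|^6dw=O_*(N^{-3/2})$. By Cauchy--Schwarz and \eqref{eq:2},
\[
N\int\E\|\Gamma(w,y)\|^4\tilde\rho(w)\,dw=O_*(N^{-1/4}).
\]
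The same bounds hold for $\Gamma(y,w)$, by taking adjoints and changing the sign of $\eta$.

Define $n(x)=\zeta-\E\Gamma(x,x)$ and $m=-n^{-1}$. The Poincar\'e inequality and \eqref{eq:add}
show that
\begin{equation}\label{eq:conc}
\sup_{x\in B}\E\|M(x)-m(x)\|^2=O_*(N^{-1/4}).
\end{equation}
We have $\|n\|_\infty\le C/\eta$, because $\E\|\bh_x\|^2\le C$. Also $n\in\mathcal S$. Indeed, let
$K$ be the modified matrix minus $z$. Since $K^T=K$, the two diagonal entries
\[
i\eta\,h_x^T(K^*K+\eta^2)^{-1}\bar h_x\quad\text{and}\quad i\eta\,h_x^*(KK^*+\eta^2)^{-1}h_x
\]
of $\bh_x^*\bG\bh_x$ coincide, while its off-diagonal entries are conjugate. Finally, translating
$x$ amounts to translating $\tilde\rho$. By \eqref{eq:add} and \eqref{eq:2},
\begin{equation}\label{eq:lip}
\|\nabla n(x)\|\le CN\int|\nabla\tilde\rho(w)|\;\E\|\Gamma(x,w)M(w)\Gamma(w,x)\|\,dw=O_*(1).
\end{equation}

Fix $y\in B$. On $\mathcal H=L^2(N\tilde\rho\,dx)$, consider the self-adjoint operator
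$Tf(x)=N\int\bg(x-w)f(w)\tilde\rho(w)\,dw$. Put $\bg_y=\bg(\cdot-y)$ and
$\psi(w)=\E[M(w)\Gamma(w,y)]$. The Mecke formula gives
\[
\E\Gamma(\cdot,y)=\bg_y-T\psi,\qquad n(y)=\zeta+\langle\bg_y,\psi\rangle,
\]
where $\langle f,f'\rangle=N\int f^*f'\tilde\rho\,dx$. By \eqref{eq:2} and \eqref{eq:conc},
$\psi=m\,\E\Gamma(\cdot,y)+O_*(N^{-1/8})$ in $\mathcal H$. Since $\|(T-n)^{-1}\|\le1/\eta$ and
$\|\bg_y\|_{\mathcal H}\le C$, we obtain
\begin{equation}\label{eq:closed}
n(y)=\zeta+\langle\bg_y,(T-n)^{-1}\bg_y\rangle+O_*(N^{-1/8}).
\end{equation}

\emph{Step 3: reduction to chords.} To a function $q_\omega(s)$ we associate
\[
\ee q(y+r\omega)=\frac{e^{icr}q_\omega(r)-e^{-icr}q_{-\omega}(-r)}{cr},\qquad r>0 .
\]
In polar coordinates, $\|\ee q\|^2_{\mathcal H}\le C\iint\|q_\omega\|^2\tilde\rho\,ds\,d\omega$.
Moreover $n\,\ee q=\ee(nq)$, and $\ee\theta=\bg_y+O(\varepsilon^{1/2})$ in $\mathcal H$.

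Let $p=(V-n)^{-1}\theta$. By \eqref{eq:sup} and \eqref{eq:lip}, $p$ is bounded by $C\eta^{-2}$, and
it is Lipschitz in $(s,\omega)$ on each side of $s=0$, with constant $O_*(1)$. Cut it off near
$s=0$ and mollify it at scale $N^{-1/100}$. We get a function $\tilde p=O(\eta^{-2})$ which
vanishes for $|s|\le\varepsilon$ and equals $p+O_*(N^{-1/100})$ for $|s|\ge3\varepsilon$. Its $C^4$
norm is $O_*(N^{1/25})$.

Apply the formulas of Lemma~\ref{lem:phase}, and their conjugates, to the two terms of
$\ee\tilde p$. Collect the coefficients of $e^{\pm icr}$. The kernel $g$ then acts on
$\tilde p_\omega$ as $ib_N\int_{-\infty}^s$, and the kernel $\bar g$ acts as
$-ib_N\int_s^\infty$. Both integrals carry the weight $\chi(|s-t|/\varepsilon)\tilde\rho(t)\,dt$.
Removing $\chi$ costs $O(\varepsilon\eta^{-2})$. The function $(c|\cdot-y|)^{-5/4}$ has norm
$O(N^{-1/8})$ in $\mathcal H$. Thus
\[
T\ee\tilde p=\ee V\tilde p+O(\varepsilon\eta^{-2})+O_*(N^{1/25-1/8})\quad\text{in }\mathcal H.
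\]
Choose $\kappa_1$ so small that the terms $O_*(N^{-1/100})$ are $O(\varepsilon)$. Then
$(T-n)\ee\tilde p=\bg_y+O(\varepsilon^{1/2}\eta^{-3})$.

In $\langle\ee\theta,\ee\tilde p\rangle$, the terms containing $e^{\pm2icr}$ are
$O_*(N^{1/25}/c)$, by one integration by parts in $r$. The other terms give
$2b_N\iint\theta^*\tilde p_\omega\tilde\rho\,ds\,d\omega$. With \eqref{eq:closed}, this proves
\begin{equation}\label{eq:approx}
\|n-\tilde\Phi(n)\|_\infty=O(\varepsilon^{1/2}\eta^{-4}).
\end{equation}

\emph{Step 4: conclusion.} Take $\kappa=\kappa_1/20$, so that the error in \eqref{eq:approx} is
$o(\eta)$. By Step 1, the Mecke formula and \eqref{eq:conc}, the original model satisfies
$\frac1N\E\sum_j\bG_{jj}=\int m\tilde\rho\,dx+o(1)$. Proposition~\ref{prop:lim}(3), applied to
$\tilde\Phi$, gives $\E\sum_j\eta/(s_j^2+\eta^2)\le CN$. This is the second assertion.

For fixed $\eta$, the bound \eqref{eq:sup} gives
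\[
\|\tilde\Phi(n)-\Phi(n)\|_\infty\le C_\eta\sup_y\int\frac{|b_N\tilde\rho-b\rho|(w)}{|w-y|^2}\,dw
\longrightarrow0 .
\]
Proposition~\ref{prop:lim}(2) then shows that $n\to n_*$, which proves the first assertion.
\end{proof}

\section{The complex eigenvalues}

Theorem~\ref{th:sv} leaves about $N^{1-\kappa}$ singular values without a lower bound, and a single
one could change the eigenvalue distribution. We now bound their product.

Sections 3.1 and 3.2 are deterministic, and $N$ is assumed large. There we multiply all lengths by
$c$, so that $g(x)=e^{i|x|}/|x|$. For complex $x$ we put $\varrho(x)=\sqrt{x\cdot x}$ and
$g(x)=e^{i\varrho(x)}/\varrho(x)$. We use the principal branch unless a continuation is specified.
For $x=x'+ix''$,
\begin{equation}\label{eq:branch}
|\Im\varrho|\le|x''|,\qquad\Re\varrho\,\Im\varrho=x'\cdot x'',\qquad
(\Re\varrho)^2\ge|x'|^2-|x''|^2 .
\end{equation}
We denote by $\mathbb D(p)\subset\C^3$ the closed polydisc of radius $N^{-10}$ centred at $p$. We
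also use the following classical fact, see \cite[Lecture 11]{Le}.

\medskip\noindent\textbf{Cartan's estimate.} Let $f$ be holomorphic in the unit disc, with
$|f|\le1$. Suppose that $|f(t_0)|\ge e^{-L}$ for some $|t_0|\le\vartheta<1$, and let
$0<\delta<1/2$. Then $\log|f(t)|\ge-C_\vartheta L\log(1/\delta)$ for $|t|\le\vartheta$, outside a
family of discs whose radii have sum at most $\delta$.

\subsection{A rank property of the Helmholtz kernel}

\begin{proposition}\label{prop:rank}
Let $Z\subset\R^3$ consist of $d$ points, $2\le d\le N$, with mutual distances in $[N^{-1},N]$.
Let $F(x,y)=\sum_{l=1}^Nf_l(x)\tilde f_l(y)$, where the $f_l,\tilde f_l$ are holomorphic near
$\bigcup_{p\in Z}\mathbb D(p)$. Then there are $p\ne q$ in $Z$, $x\in\mathbb D(p)$ and
$y\in\mathbb D(q)$ such that
\[
|g(x-y)-F(x,y)|\ge\exp\big(-C\sqrt{N/d}\,\log^4N\big).
\]
The constant $C$ is absolute. In particular, no bound on $F$ is required.
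\end{proposition}

\begin{proof}
\emph{Step 1: choice of pairs.} Enumerate $Z$, and attach to each point $p$ except the first its
nearest predecessor $q$. For some $r\in[N^{-1},N]$, at least $(d-1)/(C\log N)$ of these pairs have
length in $[r,2r)$. The corresponding points $p$ are $r$-separated. Keeping a fixed proportion of
them, we get $k\ge\max(1,d/(C\log N))$ pairs and a unit vector $e$ with
\[
q_a=p_a+r_a\omega_a,\qquad r\le r_a<2r,\qquad|\omega_a-e|\le\tfrac1{10},\qquad
|p_a-p_{a'}|\ge100r\quad(a\ne a').
\]
Here the $\omega_a$ are unit vectors. We number the pairs so that $e\cdot p_a$ is nondecreasing.

\emph{Step 2: a matrix of derivatives.} Put
\[
j=\lceil2\sqrt{N/k}\,\rceil,\qquad n=kj^2\in[4N,9N],\qquad R=j\log^2N .
\]
Complete each $\omega_a$ to an orthonormal basis. For $\alpha\in\{0,\dots,j-1\}^2$, let
$\partial_a^\alpha$ be the derivative of multi-index $\alpha$ in the two directions orthogonal to
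$\omega_a$. Define the $n\times n$ matrix
\[
\mm(t)_{(a,\alpha),(a',\beta)}=e^{-itr_{a'}}\,
(\partial_a^\alpha\partial_{a'}^\beta g)(p_{a'}+tr_{a'}\omega_{a'}-p_a).
\]

In the diagonal block $a=a'$, the entry $(\alpha,\beta)$ is a polynomial in $1/(tr_a)$ of degree at
most $|\alpha|+|\beta|+1$. This defines the block for all $t\ne0$. The coefficients are Gaussian
integers of size at most $N^{Cj}$. The coefficient of degree $|\alpha|+|\beta|+1$ is
\[
\partial_u^{\alpha+\beta}(1+|u|^2)^{-1/2}\Big|_{u=0}
=i^{|\alpha|+|\beta|}\int_{\R^2}\xi^{\alpha+\beta}\,\frac{e^{-|\xi|}}{2\pi|\xi|}\,d\xi .
\]
The moment matrix of a positive density is invertible. Hence the determinant of the block is a
polynomial in $1/(tr_a)$ of degree exactly $\nu=\sum_\alpha(2|\alpha|+1)\le2j^3$. Its leading
coefficient is a nonzero integer. The product of the $k$ block determinants is therefore a
polynomial $\Pi(1/t)$ such that
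\begin{equation}\label{eq:lead}
\deg\Pi=k\nu\le2nj,\qquad|\text{leading coefficient of }\Pi|\ge N^{-2nj}.
\end{equation}

The blocks with $a\ne a'$ are holomorphic for $|t|\le3$. There the argument $x'+ix''$ of $g$
satisfies $|x'|\ge94r$ and $x''=r_{a'}(\Im t)\,\omega_{a'}$. By \eqref{eq:branch} and Cauchy's
inequalities with radius $N^{-2}$, their entries are bounded by
\begin{equation}\label{eq:off}
N^{Cj}\exp\big(r_{a'}(\Im t+|\Im t|)\big).
\end{equation}
If $a'<a$, then $e\cdot x'\le6r$, so that $\omega_{a'}\cdot x'\le|x'|/5$. In this case
\eqref{eq:branch} gives the better bound
\begin{equation}\label{eq:beam}
N^{Cj}\exp(-r|\Im t|/2)\qquad(a'<a,\ \Im t\le0).
\end{equation}
This expresses the known fact that a source at a complex position radiates a directed beam
\cite{De}.

\emph{Step 3: many large singular values.} Put $\tau=1.1\min(0.1,R/r)$. We claim that
\begin{equation}\label{eq:claim}
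s_{N+1}(\mm(t))\ge e^{-CR}\quad\text{for some $t$ with }|t-1|\le\tau .
\end{equation}
We use the following observation. If an $n\times n$ matrix has norm at most $e^L$ and determinant
at least $e^{-nL}$ in modulus, then $s_{N+1}\ge e^{-3L}$, because $n\ge4N$.

Suppose first that $r\ge10R$. As $t$ ranges over the disc of radius $N^{-2}$ centred at $1-iR/r$,
the variable $1/t$ covers a disc of radius $N^{-3}$. By \eqref{eq:lead} and Cauchy's inequality,
$|\Pi(1/t)|\ge N^{-Cnj}$ for one such $t$. The block upper triangular part of $\mm(t)$ has
determinant $\Pi(1/t)$, and its norm is at most $N^{Cj}$ by \eqref{eq:off}. Its $(N+1)$-th singular
value is thus at least $N^{-Cj}$. By \eqref{eq:beam}, the remaining blocks have norm at most
$N^{Cj}e^{-R/3}$, which is much smaller. This proves the claim in this case.

Suppose now that $r<10R$. Multiply row $(a,\alpha)$ by $t^{|\alpha|+1}$ and column $(a',\beta)$ by
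$t^{|\beta|}$. The resulting matrix is holomorphic for $|t|\le3$, has norm at most $e^{CR}$, and is
block diagonal at $t=0$. Its determinant at $0$ is the leading coefficient of $\Pi$. Cartan's
estimate gives $t\in[0.9,1]$ with $|\det\mm(t)|\ge e^{-CnR}$, and \eqref{eq:claim} follows.

\emph{Step 4: comparison with $F$.} On the disc $|t-1|\le2\tau$, we have $\|\mm(t)\|\le e^{CR}$.
Thus \eqref{eq:claim} remains true, with another constant, for the Taylor polynomial of $\mm$ at
$1$ of degree $J=\lceil C'R\rceil$, provided $C'$ is large.

The entries of this Taylor polynomial are obtained from $g(x-y)$ by applying one linear functional
in $x$ for each row and one in $y$ for each column. These functionals are combinations of
derivatives of order at most $J+2j$ at $p_a$ and $q_{a'}$, with coefficients at most $N^{CJ}$.
Applied to $F$, the same functionals give a matrix of rank at most $N$. Applied to $g-F$, they
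therefore give a matrix of norm at least $e^{-CR}$. By Cauchy's inequalities, $|g-F|\ge N^{-CJ}$
somewhere on one of the sets $\mathbb D(p_a)\times\mathbb D(q_{a'})$. Finally, $p_a\ne q_{a'}$ and
$J\log N\le C\sqrt{N/d}\,\log^4N$.
\end{proof}

\subsection{Lower bound for the determinant}

For a complex configuration $Y=(Y_1,\dots,Y_N)$ near $X$, let $A(Y)$ be its Green matrix, which is
still symmetric. Put $D(Y)=\det(A(Y)-z)$. With $s_j$ the singular values of $A(X)-z$, set
\[
\uu=\prod_{j=1}^N(s_j+N^{-2}),\qquad d_0=1+\#\{j:s_j\le N^{-1}\}.
\]

\begin{theorem}\label{th:det}
Let $X\in(\R^3)^N$ have mutual distances in $[N^{-1},C_1\sqrt N]$, and let $0<\epsilon<1/3$.
Assume that $X_N$ is at distance $r$ from its nearest neighbour, and at distance at least
$(1+3\epsilon)r$ from the other points. Let $X'$ be uniform in the real cube of half-side
$4N^{-10}$ centred at $X$. Then, with probability at least $1-C/N$,
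\[
\uu\,\exp\big(-C\sqrt{Nd_0}\,\log^6N\big)\le|D(X')|\le\uu .
\]
Here $C$ depends only on $z$, $C_1$ and $\epsilon$.
\end{theorem}

\begin{proof}
If $\|Y-X\|_\infty\le N^{-7}$, then $\|A(Y)-A(X)\|\le N^{-2}$. For such $Y$,
\begin{equation}\label{eq:upper}
\text{every minor of order $N-l$ of $A(Y)-z$ has modulus at most }N^{2l}\uu .
\end{equation}
This gives the upper bound. For a set of indices $\Lambda$, let $D_\Lambda$ be the corresponding
principal minor, with $D_\emptyset=1$. Let $G$ denote the inverse of that principal submatrix.

\emph{Step 1: removing points.} Choose a partition $\{1,\dots,N-1\}=\Lambda\cup Z$ that maximizes
$N^{-3|Z|}|D_\Lambda(X)|$. Moving one or two indices out of $\Lambda$ shows that
\[
|G_{ii}|\le N^3,\qquad|G_{ii}G_{jj}-G_{ij}^2|\le N^6 .
\]
Here the symmetry of $G$ is essential. It follows that $\|G\|\le N^5$.

In the same way, moving one or two indices into $\Lambda$ shows that the Schur complement on $Z$
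has entries at most $\sqrt2N^{-3}$. So $A(X)-z$ is within $N^{-1}$ of a matrix of rank at most
$|\Lambda|+2=N-|Z|+1$, and hence $|Z|\le d_0$. By interlacing, the $j$-th singular value of
$G^{-1}$ is at least $\max(s_{j+2d_0+2},N^{-5})$, where $s_j=0$ for $j>N$. As $s_1\le N^3$, we get
\[
|D_\Lambda|\ge N^{-Cd_0}\,\uu .
\]

\emph{Step 2: putting the points back.} Suppose that the points of $\Lambda$ are placed at
$Y_i\in\mathbb D(X_i)$, with $D_\Lambda\ne0$. Put
\[
F(x,y)=\sum_{i,j\in\Lambda}g(x-Y_i)G_{ij}\,g(y-Y_j),\qquad\phi(x)=-z-F(x,x).
\]
Adding one point at $x$ multiplies $D_\Lambda$ by $\phi(x)$. Adding two points at $x$ and $y$
multiplies it by
\begin{equation}\label{eq:two}
\phi(x)\phi(y)-\big(g(x-y)-F(x,y)\big)^2 .
\end{equation}
Suppose that $d\ge2$ indices of $Z$ remain, and apply Proposition~\ref{prop:rank} to the
corresponding points. At least one of $\phi(x)$, $\phi(y)$ and \eqref{eq:two} then has modulus at
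least $\exp(-C\sqrt{N/d}\log^4N)$. We add the corresponding point or pair, and repeat. Since
$\sum_{d\le d_0}d^{-1/2}\le2\sqrt{d_0}$, we arrive at a set $\Lambda$ with
\[
|D_\Lambda|\ge e^{-\Delta}\uu,\qquad\Delta=C\sqrt{Nd_0}\,\log^4N .
\]
This set misses the index $N$ and at most one other index $i$. By \eqref{eq:upper} and Cramer's
rule, $\|G\|\le e^{2\Delta}$.

If $i$ is missing, apply Proposition~\ref{prop:rank} to $\{X_i,X_N\}$. There are two cases. If
\eqref{eq:two} has modulus at least $\frac12|g-F|^2\ge e^{-C\Delta}$, we add both points and go to
Step 4. Otherwise $|\phi(x)\phi(y)|\ge e^{-C\Delta}$. Both factors are at most $e^{3\Delta}$, so
both are at least $e^{-C\Delta}$, and we add the point $i$ alone. We may thus assume that only $N$
is missing, with $|D_\Lambda|\ge e^{-C\Delta}\uu$ and $\|G\|\le e^{C\Delta}$.

\emph{Step 3: the last point.} Let $X_l$ be the nearest neighbour of $X_N$, and write
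$X_N=X_l+r\omega$. For $t$ near $r$, put $f(t)=t^2\phi(Y_l+t\omega)$.

The function $f$ continues holomorphically to the disc $|t-r|\le(1+2\epsilon)r$. Indeed, the index
$l$ contributes the factor $e^{it}/t$. For $j\ne l$, the vector $x=Y_l+t\omega-Y_j$ satisfies
\[
x\cdot x=(t-r-t_j)(t-r-\bar t_j)+O(N^{-9}),\qquad|t_j|=|X_N-X_j|\ge(1+3\epsilon)r .
\]
Hence $|x\cdot x|\ge\epsilon^2r^2/2$ on the disc. The continued square root is the principal one
along the real segment $[0,r]$. By \eqref{eq:branch} and $r\le C_1\sqrt N$, we have
$|f|\le e^{C\Delta}$ on the disc.

The definition of $G$ gives $\sum_{j\ne l}G_{lj}\,g(Y_j-Y_l)=1+zG_{ll}$. Therefore
\[
f(0)=-G_{ll},\qquad f'(0)=-2-2(z+i)G_{ll}.
\]
These two numbers cannot both be small. So $|f|\ge N^{-2}$ somewhere in $|t|\le\epsilon r$.
Cartan's estimate with $\delta=N^{-12}$ gives $t$ within $N^{-10}$ of $r$ such that
$|f(t)|\ge e^{-C\Delta\log N}$. We place the last point at $Y_l+t\omega$.

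\emph{Step 4: real configurations.} We have found $Y$ with $\|Y-X\|_\infty\le2N^{-10}$ and
$|D(Y)|\ge e^{-C\Delta\log N}\uu$. Apply Cartan's estimate to
$t\mapsto D(\Re Y+t\Im Y)/\uu$ on $|t|\le2$, where real and imaginary parts are taken
coordinatewise. We get a real point $Y'$ of the cube with the same lower bound, up to the value of
$C$.

We finish with the ray argument of Brudnyi and Ganzburg \cite{BG}. A uniform point of the cube can
be written $X'=Y'+t(S-Y')$. Here $S$ lies on the boundary, and $t\in[0,1]$ is independent of $S$,
with density $3Nt^{3N-1}\le3N$. Given $S$, apply Cartan's estimate on $|t|\le2$ with
$\delta=N^{-2}$. It shows that $|D(X')|\ge e^{-C\Delta\log^2N}\uu$, outside an event of probability
$O(1/N)$.
\end{proof}

\subsection{Eigenvalue distribution of $A_N$ when $N/c^2$ converges}

We return to the original unit of length. For $z\ne0$, we define the radiative transfer operator on
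bounded Borel functions on $B$ by
\[
\mathcal K_zf(x)=\frac{\gamma}{|z|^2}\int
\exp\Big(\frac{4\pi\gamma\Im z}{|z|^2}\int_{[x,y]}\rho\,ds\Big)\frac{f(y)\rho(y)}{|x-y|^2}\,dy .
\]

\begin{theorem}\label{th:main}
Assume {\rm(H1)} and {\rm(H2)}. Then $\frac1N\sum_j\delta_{\lambda_j(A_N)}$ converges weakly, in
probability, to a deterministic probability measure $\mu$. It has the following properties.
\begin{enumerate}
\item Let $P,Q$ solve the transport system with parameters $(z,\eta)$. In the sense of
distributions,
\[
\mu=\frac1\pi\,\lim_{\eta\downarrow0}\ \partial_{\bar z}
\int\frac{\bar z-iQ(x)}{(\eta+P(x))^2+|z+iQ(x)|^2}\,\rho(x)\,dx .
\]
\item Every disc of radius $r$ has $\mu$-measure at most $Cr$, where $C=C(\rho,\gamma)$.
\item The support of $\mu$ is compact and lies in $\{\Im z\ge-1\}$. It contains no point $z\ne0$ at
which the spectral radius of $\mathcal K_z$ is less than $1$.
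\end{enumerate}
\end{theorem}

\begin{remark}
Treating $H$ in $HTH^*$ as a matrix with i.i.d.\ entries, as in \cite{SG,GS}, makes the self-energy
$n_*-\zeta$ independent of $x$. This is not exact. By \eqref{eq:Phi},
$\eta P(x)\to\gamma\int\rho(y)|x-y|^{-2}dy$ as $\eta\to\infty$, and this function is not constant
on a uniform ball.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $z$. We have $\frac1N\E\|A_N\|_{HS}^2\le C$. Together with Theorem~\ref{th:sv}(1), this shows
that the mean empirical law of the $s_j$ converges to a probability measure $\nu_z$, with
\begin{equation}\label{eq:nu}
\int\frac{\eta}{t^2+\eta^2}\,d\nu_z(t)=\int\frac{\eta+P}{W}\,\rho\,dx\le C_2 .
\end{equation}
By Proposition~\ref{prop:lim}(3), $C_2$ depends neither on $z$ nor on $\eta$. Changing one point is
a perturbation of rank at most two. By interlacing and the Efron--Stein inequality, the empirical
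law of the $s_j$ therefore converges to $\nu_z$ in probability.

For $0<\delta<1/2$, Theorem~\ref{th:sv}(2) gives
\[
\frac1N\E\sum_{s_j\le\delta}|\log(s_j+N^{-2})|\le C\delta\log(1/\delta)+CN^{-\kappa}\log N .
\]
Large values are controlled by the second moment. Hence
$\frac1N\log\uu\to U(z):=\int\log t\,d\nu_z(t)$ in probability. Also $d_0\le N^{1-\kappa/2}$ with
probability tending to one.

We check the hypotheses of Theorem~\ref{th:det} for the configuration $cX$. The condition on mutual
distances holds with probability $1-O(1/N)$. For $L\ge1$, at most $CN/L^3$ points have no neighbour
within $LN^{-1/3}$, so $X_N$ is one of them with probability $O(L^{-3})$. The expected number of
pairs $l\neq j$, both different from $N$, with
\[
|X_l-X_N|\le LN^{-1/3},\qquad|X_l-X_N|\le|X_j-X_N|<(1+3\epsilon)|X_l-X_N|
\]
is $O(\epsilon L^6)$. So the condition on $X_N$ holds with probability arbitrarily close to one
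when $\epsilon$ is small.

It follows that $\frac1N\log|D(X')|\to U(z)$ in probability. By (H1), the laws of $X'$ and $cX$ are
at total variation distance $O(N^{-9})$. Therefore
\[
\frac1N\log|\det(A_N-z)|\longrightarrow U(z)\quad\text{in probability, for every }z\in\C .
\]
We now use Girko's criterion, see \cite{TV,BC}. If the logarithmic potentials converge in
probability to a deterministic $U$ for almost every $z$, and $\frac1N\E\|A_N\|^2_{HS}$ is bounded,
then the eigenvalue distribution converges in probability to the probability measure
$\mu=\frac1{2\pi}\Delta U$. Here and below $\Delta$ is the Laplacian in $z$. It remains to prove
the three properties.

1. Let $U_\eta(z)=\frac12\int\log(t^2+\eta^2)\,d\nu_z(t)$. Integrating \eqref{eq:nu} in $\eta$
gives $0\le U_\eta-U\le C_2\eta$. The function $U_\eta$ is the locally bounded limit of
$U_{N,\eta}=\frac1{2N}\E\sum_j\log(s_j^2+\eta^2)$, and
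$2\partial_zU_{N,\eta}=-\frac1N\E\sum_j(\bG_{jj})_{21}$. By Theorem~\ref{th:sv}(1) and
\eqref{eq:S}, $2\partial_zU_\eta=\int(\bar z-iQ)W^{-1}\rho\,dx$. The formula follows, since
$\Delta=4\partial_{\bar z}\partial_z$.

2. With $K=A_N-z$,
\[
\Delta U_{N,\eta}=\frac{2\eta^2}N\,\E\operatorname{Tr}(KK^*+\eta^2)^{-1}(K^*K+\eta^2)^{-1}
\le\frac2N\,\E\sum_j\frac1{s_j^2+\eta^2}.
\]
Thus $\Delta U_\eta\le2C_2/\eta$. Let $f$ be a smooth majorant of the indicator of the disc, with
$\|f\|_{L^1}\le Cr^2$ and $\|\Delta f\|_{L^1}\le C$. Then
$2\pi\int f\,d\mu=\int(U-U_r)\Delta f+\int f\Delta U_r\le Cr$.

3. The sinc kernel matrix is positive semi-definite, so all eigenvalues satisfy
$\Im\lambda\ge-1$.

Let $z\ne0$ be such that $\mathcal K_z$ has spectral radius less than $1$. Equations
\eqref{eq:ric}--\eqref{eq:PQ} define a smooth map of $(P,Q,\eta)$ near $(0,0,0)$, in the supremum
norm and without sign restrictions. The linearization of \eqref{eq:ric} is
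\[
\omega\cdot\nabla\alpha=b\rho\,|z|^{-2}\,[\eta+P+2\alpha\Im z].
\]
Integrating along chords, we find that the differential of the map is
$(P,Q,\eta)\mapsto(\mathcal K_z(\eta+P),0)$. By the implicit function theorem, for small $\eta$
there is a fixed point with
\[
\eta+P=\eta\sum_{l\ge0}\mathcal K_z^l1+O(\eta^2),\qquad Q=O(\eta^2),
\]
uniformly in a neighbourhood of $z$. For small $\eta>0$ we have $\eta+P>0$. Hence $\alpha\ge0$ and
$P,Q\ge0$, so this is the solution of the transport system. The integral in the first point then
tends to $1/z$ uniformly in the neighbourhood, and $\mu$ vanishes there. As
$\|\mathcal K_z\|\to0$ when $|z|\to\infty$, the support is compact.
\end{proof}

\section{Conclusion}

Under (H1), the complex eigenvalues of the Green matrix have a deterministic limiting distribution
at every fixed optical thickness. It is computed from a Riccati equation along the chords of the
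cloud. Equations of this type are familiar from the quasiclassical theory of superconductors
\cite{Ei,SM}. The passage from singular values to eigenvalues uses the symmetry of the matrix and
the rank property of Proposition~\ref{prop:rank}, in place of independence of the entries.

The theorem concerns scalar waves and the bulk of the spectrum. It does not exclude $o(N)$
eigenvalues outside the support of $\mu$. For the support itself we have proved one inclusion. We
expect, but have not shown, that its boundary is the curve on which the spectral radius of
$\mathcal K_z$ equals one.

\begin{thebibliography}{99}\small
\bibitem{ACFV} G. Angelone, F. D. Cunden, P. Facchi, V. Viggiano, Sinc Euclidean random matrices and superradiant multiplets in dense atomic clouds, arXiv:2612.02936.
\bibitem{BK} A. Bonami, A. Karoui, Random discretization of the finite Fourier transform and related kernel random matrices, arXiv:1703.10459.
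\bibitem{Bor} C. Bordenave, Eigenvalues of Euclidean random matrices, \emph{Random Structures Algorithms} 33 (2008).
\bibitem{BC} C. Bordenave, D. Chafa\"i, Around the circular law, \emph{Probab. Surv.} 9 (2012).
\bibitem{BG} Yu. Brudnyi, M. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR Izv.} 7 (1973).
\bibitem{De} G. A. Deschamps, Gaussian beam as a bundle of complex rays, \emph{Electron. Lett.} 7 (1971).
\bibitem{EH} C. J. Earle, R. S. Hamilton, A fixed point theorem for holomorphic mappings, \emph{Proc. Sympos. Pure Math.} 16 (1970).
\bibitem{Ei} G. Eilenberger, Transformation of Gorkov's equation for type II superconductors into transport-like equations, \emph{Z. Phys.} 214 (1968).
\bibitem{EK} N. El Karoui, The spectrum of kernel random matrices, \emph{Ann. Statist.} 38 (2010).
\bibitem{GS} A. Goetschy, S. E. Skipetrov, Non-Hermitian Euclidean random matrix theory, \emph{Phys. Rev. E} 84 (2011), 011150.
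\bibitem{GS2} A. Goetschy, S. E. Skipetrov, Euclidean matrix theory of random lasing in a cloud of cold atoms, \emph{EPL} 96 (2011), 34005.
\bibitem{HRS} J. W. Helton, R. Rashidi Far, R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, \emph{Int. Math. Res. Not.} (2007).
\bibitem{JS} M. Jebalia, A. Souabni, Eigenvalue distribution of some random matrices, arXiv:2507.15342.
\bibitem{KG} V. Koltchinskii, E. Gin\'e, Random matrix approximation of spectra of integral operators, \emph{Bernoulli} 6 (2000).
\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{Le} B. Ya. Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.
\bibitem{RMO} M. Rusek, J. Mostowski, A. Or{\l}owski, Random Green matrices: from proximity resonances to Anderson localization, \emph{Phys. Rev. A} 61 (2000), 022704.
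\bibitem{SSS} A. Sah, J. Sahasrabudhe, M. Sawhney, The sparse circular law, revisited, \emph{Bull. Lond. Math. Soc.} 57 (2025).
\bibitem{SM} N. Schopohl, K. Maki, Quasiparticle spectrum around a vortex line in a $d$-wave superconductor, \emph{Phys. Rev. B} 52 (1995).
\bibitem{SG} S. E. Skipetrov, A. Goetschy, Eigenvalue distributions of large Euclidean random matrices for waves in random media, \emph{J. Phys. A} 44 (2011), 065102.
\bibitem{Sn} P. \'Sniady, Random regularization of Brown spectral measure, \emph{J. Funct. Anal.} 193 (2002).
\bibitem{TV} T. Tao, V. Vu, Random matrices: universality of ESDs and the circular law, \emph{Ann. Probab.} 38 (2010).
\end{thebibliography}

\end{document}
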